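\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathtools}
\usepackage{hyperref}
\usepackage{indentfirst}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newtheorem*{main}{Main Theorem}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\newcommand{\E}{\mathbb{E}}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{Tomaszewski's problem on\\randomly signed sums, with a drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\abs{x} < 1$, and let $Y = \sum \pm v_i$ be a sum with independent random signs.
Boppana, Hendriks, and van Zuijlen (2020) showed that $\Pr[\abs{x+Y} \le 1]$ falls short of~$\frac12$
by at most a constant times a Gaussian tail.
By the theorem of Keller and Klein, there is no shortfall if $\sum v_i^2 \le 1 - x^2$.
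For $\abs{x} \ge \frac45$, we prove that the best possible replacement for $1-x^2$ is
$\min\{ (2k-1)/k^2,\ (2k+1)(1-\abs{x})^2 \}$, where $k = \lfloor 1/(1-\abs{x}) \rfloor$.
For every $\abs{x}<1$ and every variance bound above $1-x^2$,
we show that the worst shortfall is a binomial tail,
up to an absolute constant factor and a bounded shift of its argument.
\end{abstract}

\section{Introduction}

Let $x$ be a real number with $\abs{x} < 1$, which we call the drift.
Form the $2^N$ numbers $x \pm v_1 \pm \dots \pm v_N$.
How large a bound on $\sum v_i^2$ still guarantees that at least half of them lie in~$[-1,1]$?
Tomaszewski's problem from 1986 (see Guy~\cite{Guy}) asks whether the answer for $x=0$ is~$1$.
Keller and Klein~\cite{KK} proved that it is; their paper surveys the partial results that came before.

A drift appears in those partial results when one conditions on the first few signs.
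Sharpening a lemma of Boppana and Holzman~\cite{BH},
Boppana, Hendriks, and van Zuijlen~\cite[Lemma~2]{BHZ} proved that if $\sum v_i^2 \le \sigma^2$,
then the fraction of the numbers that lie in $[-1,1]$ is at least
\begin{equation} \label{eq:BHZ}
  \frac12 - c_0 \, Q\Bigl( \frac{1+\abs{x}}{\sigma} \Bigr).
\end{equation}
Here $Q$ is the standard normal tail function and $c_0 = 1/(4Q(\sqrt2)) < 3.18$.
An inequality of Pinelis~\cite{Pinelis} replaces $c_0$ with a factor that tends to~$1$ in the far tail.
If we regard $x$ as one more term of the sum,
then the Keller--Klein theorem removes the Gaussian term altogether whenever $\sigma^2 \le 1 - x^2$.

This note examines how far these bounds can be improved.
For $\abs{x} \ge \frac45$, we will find exactly when the Gaussian term can be removed.
For all drifts, we will show that it should be a binomial term.

The results are easiest to state probabilistically.
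By a \emph{signed sum} we mean a finite sum $Y = \sum a_i v_i$,
where the $v_i$ are real numbers and the signs $a_i$ are independent and uniform on $\{-1,+1\}$.
Its \emph{weights} are the numbers~$\abs{v_i}$, and its variance is $\sum v_i^2$.

\begin{main}
Let $\frac45 \le \abs{x} < 1$.
Let $k = \lfloor 1/(1-\abs{x}) \rfloor$, and let
\[
  M(x) = \min \Bigl\{ \frac{2k-1}{k^2} \, , \ (2k+1)(1-\abs{x})^2 \Bigr\}.
\]
Then every signed sum $Y$ of variance at most $M(x)$ satisfies $\Pr[\abs{x+Y} \le 1] \ge \frac12$.
This statement becomes false if $M(x)$ is replaced with any larger number.
\end{main}

We have $M(x) \ge 1-x^2$, with equality only when $1/(1-\abs{x})$ is an integer.
So in this range the true boundary in the $(x,\sigma)$-plane is a polygonal line
that touches the Keller--Klein circle $x^2+\sigma^2=1$ at isolated points.

Some restriction on $x$ is needed.
The formula gives $M(\frac13) = 1$,
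but at $x = \frac13$, eight equal weights slightly above~$\frac13$ have variance near~$\frac89$
and give probability~$\frac{63}{128}$.
(This is a form of an example in~\cite[Section~2.3]{KK}.)
We do not determine the boundary for $\abs{x} < \frac45$.

The link between drifts and tails is the following identity, which holds because $Y$ is symmetric:
\begin{equation} \label{eq:identity}
  \Pr[\abs{x+Y} \le 1]
  = \frac12 + \frac12 \Bigl( \Pr\bigl[\abs{Y} \le 1-\abs{x}\bigr] - \Pr\bigl[\abs{Y} > 1+\abs{x}\bigr] \Bigr).
\end{equation}
After rescaling, the Keller--Klein theorem thus gives $\Pr[\abs{Y} \le 1] \ge \Pr[\abs{Y} > V]$
for signed sums of variance at most~$V$, a reformulation due to Dzindzalieta (see~\cite[Section~1.2]{KK}).
The Main Theorem comes from lowering the threshold $V$ as far as it will go.

\begin{theorem} \label{thm:ratio}
Let $n$ be an odd positive integer, let $n \le V \le n+2$, and let
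\[
  B = (n+1)\sqrt{V/n} - 1 .
\]
Let $\kappa = 2^{(n-9)/2}$ if $n \ge 9$, and let $\kappa = \frac{1}{80}$ if $n \le 7$.
Then every signed sum $Y$ of variance at most~$V$ satisfies
\[
  \Pr[\abs{Y} \le 1] \ge \kappa \Pr[\abs{Y} > B].
\]
On the other hand, if $V > n$ and $B' < B$, then some signed sum $Y$ of variance at most~$V$
has $\Pr[\abs{Y} \le 1] = 0$ and $\Pr[\abs{Y} > B'] > 0$.
\end{theorem}

In particular, as the threshold reaches~$B$,
the least possible ratio of the two probabilities jumps from zero to a value exponential in~$n$.

Our last result measures the shortfall from~$\frac12$.
Write $G(x,\sigma)$ for the infimum of $\Pr[\abs{x+Y} \le 1]$ over signed sums of variance at most~$\sigma^2$.
Write $W_n$ for the signed sum with $n$ weights equal to~$1$.

\begin{theorem} \label{thm:binomial}
There is an absolute constant $C$ with the following property.
Let $\abs{x} < 1$ and $\sigma > 1-\abs{x}$.
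Let
\[
  V = \frac{\sigma^2}{(1-\abs{x})^2} \, , \qquad B = \frac{1+\abs{x}}{1-\abs{x}} \, ,
\]
and let $n$ be the largest odd integer less than~$V$.
Then
\[
  \Pr[W_n \ge B] \le \frac12 - G(x,\sigma) \le C \Pr[W_n \ge B-5].
\]
\end{theorem}

To compare with~\eqref{eq:BHZ}, fix $0 < \lambda < 1$, put $\sigma^2 = (1-x^2)/\lambda$, and let $\abs{x} \to 1$.
Then $B = \lambda V$.
By Theorem~\ref{thm:binomial} and Stirling's formula,
the shortfall has order exactly $V^{-1/2} e^{-V I(\lambda)}$, where
\[
  I(\lambda) = \frac{1+\lambda}{2} \ln(1+\lambda) + \frac{1-\lambda}{2} \ln(1-\lambda) > \frac{\lambda^2}{2} \, .
\]
The Gaussian term in~\eqref{eq:BHZ} has order $V^{-1/2} e^{-V\lambda^2/2}$, which is exponentially larger.

\section{Proof of the sharp variance bound} \label{sec:sharp}

This section proves Theorem~\ref{thm:ratio} and then the Main Theorem.
It does not use the Keller--Klein theorem.
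The plan is to show that the weights above~$1$ can carry the sum past~$B$
only if the other weights cross a certain level.
That crossing may be extremely unlikely,
but it also gives the sum a good chance of landing in~$[-1,1]$,
so its probability cancels from the comparison.

We rely on three known results, from \cite{BD}, \cite{Szarek}, and~\cite{Katona}.

\begin{theorem}[Bentkus and Dzindzalieta] \label{thm:BD}
If $Z$ is a signed sum with standard deviation~$\zeta$, then $\Pr[Z > z\zeta] \le c_0 \, Q(z)$ for every real~$z$.
\end{theorem}

\begin{theorem}[Szarek] \label{thm:Szarek}
If $Z$ is a signed sum with standard deviation~$\zeta$, then $\E\abs{Z} \ge \zeta/\sqrt2$.
\end{theorem}

\begin{theorem}[Katona] \label{thm:Katona}
Let $\mathcal{A}$ be a family of subsets of a set of size $2\ell$
such that $\abs{A \cap A'} \ge 2$ for all $A, A' \in \mathcal{A}$.
Then $\abs{\mathcal{A}} \le \sum_{j > \ell} \binom{2\ell}{j}$.
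\end{theorem}

We also use the standard estimate
\begin{equation} \label{eq:central}
  \binom{2\ell}{\ell} 4^{-\ell} \ge \frac{1}{2\sqrt{\ell}} \qquad (\ell \ge 1).
\end{equation}

The first lemma handles sums with no weight above~$1$.
A bound of the same order follows from the segment comparison theorem of~\cite{KK}.
To get a good constant quickly,
we use the identity behind the zero-bias transformation in Stein's method~\cite{GR}.

\begin{lemma} \label{lemma:small}
Let $T \ge 1$.
Let $Z$ be a signed sum with weights at most~$1$ and variance at most~$T$.
Then
\[
  \Pr[\abs{Z} \le 1] \ge \frac{1}{\sqrt{8T+3}} \, .
\]
\end{lemma}

\begin{proof}
Write $Z = \sum a_i v_i$ with $0 \le v_i \le 1$.
Let $\zeta$ be its standard deviation and let $p = \Pr[\abs{Z} \le 1]$.
If $\zeta^2 \le \frac12$, then $p \ge \frac12$ by Chebyshev's inequality, so assume that $\zeta^2 > \frac12$.

Let $g(z) = \max\{-1, \min\{z, 1\}\}$ and $Z_i = Z - a_i v_i$.
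Averaging over $a_i$ gives
\[
  \E[a_i v_i \, g(Z)] = \frac{v_i}{2} \, \E\bigl[ g(Z_i+v_i) - g(Z_i-v_i) \bigr].
\]
The difference on the right is at most~$2v_i$.
Since $2v_i \le 2$, it vanishes unless at least one of the two numbers $Z_i \pm v_i$ lies in~$[-1,1]$,
an event of probability at most~$2p$.
Summing over~$i$, we get $\E[Z g(Z)] \le 2\zeta^2 p$.

Next, $z g(z) = \abs{z}$ for $\abs{z} > 1$, and $z g(z) = z^2 \ge \abs{z} - \frac14$ for $\abs{z} \le 1$.
So Theorem~\ref{thm:Szarek} gives $\E[Z g(Z)] \ge \zeta/\sqrt2 - p/4$.
Hence $(2\zeta^2 + \frac14) \, p \ge \zeta/\sqrt2$, and
\[
  \frac{1}{p^2} \le 8\zeta^2 + 2 + \frac{1}{8\zeta^2} \le 8T+3. \qedhere
\]
\end{proof}

By symmetry, $\Pr[\abs{d+Z} \le 1]$ does not change if the constant $d$ is given an independent random sign.
So Lemma~\ref{lemma:small} also applies to $d+Z$ when $\abs{d} \le 1$, provided that we add $d^2$ to the variance.

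We now fix some notation for a signed sum~$Y$.
Let $v_1 \ge \dots \ge v_m$ be its weights that exceed~$1$, and let $w_1, \dots, w_r$ be the others.
Write $Y = H + R$, where
\[
  H = \sum_{i=1}^m a_i v_i , \qquad R = \sum_{j=1}^r b_j w_j ,
\]
and the $a_i$ and $b_j$ are independent random signs.
Let $T$ be the variance of~$R$.
For $0 \le t \le r$, let $R_t = \sum_{j \le t} b_j w_j$ and $R'_t = R - R_t$.

The next lemma carries out the cancellation.
Stopping times were brought to Tomaszewski's problem by Ben-Tal, Nemirovski, and Roos~\cite{BNR},
who credit P.~van der Wal, and were developed in~\cite{BH,KK}.
Here we stop only the small weights.

\begin{lemma} \label{lemma:stop}
Let $h > 1$ and $B > 0$.
Define
\[
  \gamma = \frac{\Pr[\abs{H} \le h]}{\sqrt{8T+11}} \, , \qquad
  \theta = 2 \max_{1 \le t \le r} \Pr[ H + R'_t > B + 1 - h - w_t ],
\]
with $\theta = 0$ if $r = 0$.
Let $q$ be the probability that $R_t > h-1$ for some~$t$.
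Then
\[
  \Pr[\abs{Y} \le 1] \ge \gamma q
  \qquad\text{and}\qquad
  \Pr[\abs{Y} > B] \le 2\Pr[H + h > B+1] + \theta q .
\]
\end{lemma}

\begin{proof}
Condition on a value of $H$ with $y = \abs{H} \le h$.
Since $R$ is symmetric, the conditional probability that $\abs{Y} \le 1$ is $\Pr[\abs{R-y} \le 1]$.
With probability at least~$q$, there is a time $t \ge 0$ with $R_t \ge y-1$.
Stop at the first such time, and let $d = R_t - y$.
Then $-1 \le d \le 0$, because $R_0 = 0 \le y$ and each step is at most~$1$.
Given $t$ and $b_1, \dots, b_t$,
Lemma~\ref{lemma:small} shows that $R - y = d + R'_t$ lies in $[-1,1]$
with probability at least $1/\sqrt{8(T+1)+3}$.
The first inequality follows.

For the second, suppose that $Y > B$.
If no $R_t$ exceeds $h-1$, then $H + h > B+1$.
Otherwise, let $t \ge 1$ be the first time at which $R_t > h-1$.
Then $R_t \le h-1+w_t$, and so $H + R'_t > B+1-h-w_t$.
For each fixed~$t$, this last event is independent of $b_1, \dots, b_t$.
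Summing over~$t$, we get $\Pr[Y > B] \le \Pr[H+h > B+1] + \theta q/2$.
Doubling completes the proof.
\end{proof}

In most cases we will take $h$ to be the largest weight.
The use of Katona's theorem for signed sums, as in the next proof,
appears in work of Dzindzalieta, Ju\v{s}kevi\v{c}ius, and \v{S}ileikis~\cite{DJS}.

\begin{lemma} \label{lemma:largest}
Let $n$ be a positive integer and let $V \le n+2$.
Suppose that $Y$ has variance at most~$V$ and that $m \ge 1$.
Take $h = v_1$ in Lemma~\ref{lemma:stop}.
Then $\gamma \ge 1/(2n+9)$.
Moreover, if $K = (B+1)^2/V$ is at least~$5$, then
\[
  \theta \le c_0 \bigl( Q(\sqrt{K-5}\,) + Q(\sqrt{K-1}\,) \bigr).
\]
\end{lemma}

\begin{proof}
If $m$ is odd, append a zero weight to~$H$, so that it has $2\ell \le m+1$ terms.
Identify a choice of signs with the set $A = \{ i : a_i = +1 \}$.
If $H > v_1$, then $A$ has total weight greater than $\frac12 (v_1 + \sum_i v_i)$.
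The intersection of two such sets has total weight greater than~$v_1$, so it has at least two elements.
By Theorem~\ref{thm:Katona}, symmetry, and~\eqref{eq:central},
\[
  \Pr[\abs{H} \le v_1] \ge \binom{2\ell}{\ell} 4^{-\ell} \ge \frac{1}{\sqrt{2m+2}} \, .
\]
Since $T \le n+2-m$, the inequality of arithmetic and geometric means gives
\[
  \frac1\gamma \le 4 \sqrt{(m+1)\bigl(n + \tfrac{27}{8} - m\bigr)} \le 2\bigl(n + \tfrac{35}{8}\bigr) < 2n+9 .
\]

To bound~$\theta$, fix $t$ with $1 \le t \le r$.
Let $Z = H - a_1 v_1 + R'_t$, and let $\zeta$ be its standard deviation.
Conditioning on $a_1$, we have
\[
  2\Pr[H + R'_t > B+1-v_1-w_t] = \Pr[Z > B+1-2v_1-w_t] + \Pr[Z > B+1-w_t].
\]
Because $v_1^2 + w_t^2 + \zeta^2 \le V$ and $\sqrt{KV} = B+1$, the Cauchy--Schwarz inequality gives
\[
  2v_1 + w_t + \zeta\sqrt{K-5} \le B+1
  \qquad\text{and}\qquad
  w_t + \zeta\sqrt{K-1} \le B+1 .
\]
Now apply Theorem~\ref{thm:BD} to each of the two terms.
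\end{proof}

The examples that show sharpness all come from one construction.

\begin{lemma} \label{lemma:example}
Let $n$ be an odd positive integer, let $u > \delta > 0$, and let $L < (n+1)u - \delta$.
Then there are signed sums~$Y$, with variance arbitrarily close to~$nu^2$,
such that $\Pr[\abs{Y} \le \delta] = 0$ and $\Pr[\abs{Y} > L] > 0$.
\end{lemma}

\begin{proof}
Choose $\eta$ with $0 < \eta < u - \delta$ and $nu + \eta > L$.
Take $n$ weights equal to~$u$ and $s$ weights equal to~$\eta/s$.
Since $n$ is odd, we always have $\abs{Y} \ge u - \eta > \delta$.
The largest value of $Y$ is $nu+\eta$.
The variance is $nu^2 + \eta^2/s$, and $s$ may be as large as we like.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
The last statement follows from Lemma~\ref{lemma:example},
with $\delta = 1$, $L = B'$, and $u$ slightly less than $\sqrt{V/n}$.

For the inequality, note that $B \ge \sqrt{nV}$ and $m \le n+1$.
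Also, since $v - 1 \le (v^2-1)/2$ for every~$v$,
\begin{equation} \label{eq:excess}
  \sum_{i=1}^m (v_i - 1) \le \frac{n+2-m}{2} \, , \qquad T \le n+2-m .
\end{equation}
In each of three cases, we will find nonnegative numbers $q$, $\gamma$, and $\theta \le 2$ such that
\begin{equation} \label{eq:goal}
  \Pr[\abs{Y} \le 1] \ge \gamma q \qquad\text{and}\qquad \Pr[\abs{Y} > B] \le \theta q .
\end{equation}

\emph{Case 1: $m = 0$ or $m = n+1$.}
If $m = 0$, then Lemma~\ref{lemma:small} gives $\Pr[\abs{Y} \le 1] \ge 1/\sqrt{8n+19}$.
If $m = n+1$, then by~\eqref{eq:central} the signs $a_1, \dots, a_m$ add up to zero
with probability at least $1/\sqrt{2n+2}$.
When they do, $\abs{H} \le \frac12$ by~\eqref{eq:excess}.
Since $T \le 1$, Lemma~\ref{lemma:small} then shows that $\abs{Y} \le 1$
with conditional probability at least $1/\sqrt{13}$.
For both values of~$m$, therefore, \eqref{eq:goal} holds with $q = 1$ and
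\[
  \gamma = \frac{1}{\sqrt{26(n+1)}} \, , \qquad \theta = \Pr[\abs{Y} > B] \le 2c_0 \, Q(\sqrt{n}\,),
\]
where the last bound comes from Theorem~\ref{thm:BD}.

\emph{Case 2: $1 \le m \le n-1$.}
Here $n \ge 3$, and $K = (B+1)^2/V = (n+1)^2/n \ge n+2$.
Apply Lemma~\ref{lemma:stop} with $h = v_1$.
By the Cauchy--Schwarz inequality,
\[
  H + h \le 2v_1 + v_2 + \dots + v_m \le \sqrt{(m+3)V} \le \sqrt{(n+2)V} \le B+1 .
\]
So \eqref{eq:goal} holds, and Lemma~\ref{lemma:largest} gives
\[
  \gamma \ge \frac{1}{2n+9} \, , \qquad \theta \le c_0 \bigl( Q(\sqrt{n-3}\,) + Q(\sqrt{n+1}\,) \bigr).
\]

\emph{Case 3: $m = n$.}
This time apply Lemma~\ref{lemma:stop} with $h = v_n$.
We have $H \le \sqrt{nV}$ and $h \le \sqrt{V/n}$, so $H + h \le B+1$, and \eqref{eq:goal} holds.

Let $H' = H - a_n v_n$.
The signs $a_1, \dots, a_{n-1}$ add up to zero with probability at least $1/\sqrt{2n}$
(by~\eqref{eq:central}, or trivially if $n=1$).
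When they do, $\abs{H'} \le 1 < v_n$ by~\eqref{eq:excess}.
With conditional probability at least~$\frac12$, we also have $a_n H' \le 0$, and then $\abs{H} \le v_n$.
Thus $\Pr[\abs{H} \le h] \ge 1/\sqrt{8n}$, while $8T + 11 \le 27$.

Next fix $t$ with $1 \le t \le r$, and let $\zeta$ be the standard deviation of $H + R'_t$.
Since $w_t^2 + \zeta^2 \le V$, we have
\[
  w_t + \zeta\sqrt{n-1} \le \sqrt{nV} \le B+1-h .
\]
With Theorem~\ref{thm:BD}, these estimates give
\[
  \gamma \ge \frac{1}{\sqrt{216n}} \, , \qquad \theta \le 2c_0 \, Q(\sqrt{n-1}\,).
\]

It remains to check that $\gamma \ge \kappa\theta$ in each case.
For $n \le 7$, it is enough that $\gamma > \frac{1}{40}$ and $\theta \le 2$.
For $n = 9$, we use $c_0 < 3.18$ and
\[
  Q(\sqrt6) < 0.0072, \quad Q(\sqrt8) < 0.0024, \quad Q(3) < 0.0014, \quad Q(\sqrt{10}) < 0.0008
\]
to obtain the following bounds.
\[
\begin{array}{c|ccc}
  & \text{Case 1} & \text{Case 2} & \text{Case 3} \\ \hline
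  \gamma \text{ is at least} & 0.062 & 0.037 & 0.022 \\
  \theta \text{ is at most} & 0.009 & 0.026 & 0.016
\end{array}
\]
When we pass from $n \ge 9$ to $n+2$, each of our three lower bounds on $\gamma$ is multiplied by at least~$\frac{27}{31}$.
Each upper bound on $\theta$ is multiplied by at most~$1/e$, because for $y > 0$,
\[
  Q(\sqrt{y+2}\,) = \int_y^\infty \frac{e^{-(s+2)/2}}{2\sqrt{2\pi (s+2)}} \, ds \le \frac1e \, Q(\sqrt{y}\,).
\]
Since $\frac{27}{31} e > 2$, induction gives $\gamma \ge 2^{(n-9)/2} \theta$ for every odd $n \ge 9$.
\end{proof}

We can now return to the drift.

\begin{proof}[Proof of Main Theorem]
Let $\delta = 1 - \abs{x}$ and $n = 2k-1$.
Then $\frac{1}{k+1} < \delta \le \frac1k$, and $n \ge 9$ because $k \ge 5$.
Let
\[
  V = \frac{M(x)}{\delta^2} = \min \Bigl\{ \frac{n}{(k\delta)^2} \, , \ n+2 \Bigr\}.
\]
Then $n \le V \le n+2$, and
\[
  (n+1)\sqrt{V/n} - 1 \le \frac{2k}{k\delta} - 1 = \frac{1+\abs{x}}{\delta} \, .
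\]
Theorem~\ref{thm:ratio}, applied to $Y/\delta$, gives $\Pr[\abs{Y} \le \delta] \ge \Pr[\abs{Y} > 1+\abs{x}]$.
By~\eqref{eq:identity}, we have $\Pr[\abs{x+Y} \le 1] \ge \frac12$.

For sharpness, use Lemma~\ref{lemma:example} with $L = 1+\abs{x} = 2-\delta$.
Together with~\eqref{eq:identity}, it gives sums with $\Pr[\abs{x+Y} \le 1] < \frac12$
and variance arbitrarily close to $n'u^2$,
whenever $n'$ is odd, $u > \delta$, and $(n'+1)u > 2$.
Taking $n' = 2k-1$ and letting $u$ decrease to $1/k$, we approach the variance $(2k-1)/k^2$.
Taking $n' = 2k+1$ and letting $u$ decrease to~$\delta$, we approach the variance $(2k+1)\delta^2$.
\end{proof}

\section{Proof of the binomial bound}

For Theorem~\ref{thm:binomial}, we need to estimate the term $\Pr[H+h > B+1]$ in Lemma~\ref{lemma:stop},
which may no longer be zero.
We will use a comparison of Bentkus~\cite[Corollary~1.4]{Bentkus}, which extends work of Eaton and Pinelis.
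His bound involves the log-linear interpolation of the tail of~$W_N$ at~$b$.
That is at most the tail at $b-2$, so his result contains the following statement.

\begin{theorem}[Bentkus] \label{thm:Bentkus}
Let $Z$ be a signed sum with at most $N$ terms and variance at most~$N$.
Then for every $b > 0$,
\[
  \Pr[Z \ge b] \le \frac{2e^3}{9} \Pr[W_N \ge b-2].
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:binomial}]
Note that $n < V \le n+2$.
By~\eqref{eq:identity} and rescaling, $\frac12 - G(x,\sigma)$ is the supremum of
\[
  D = \frac12 \bigl( \Pr[\abs{Y} > B] - \Pr[\abs{Y} \le 1] \bigr)
\]
over signed sums $Y$ of variance at most~$V$.
The sum $Y = \sqrt{V/n} \; W_n$ never lies in $[-1,1]$, and it exceeds $B$ whenever $W_n \ge B$.
This proves the lower bound.

We turn to the upper bound.
If $B \ge V$, then $x^2 + \sigma^2 \le 1$, and $D \le 0$ by the Keller--Klein theorem.
So assume that $B < V$, and let $K = (B+1)^2/V$.

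\emph{Case 1: $K \ge 5 + 2\ln(8n+36)$.}
Since $Q(z) \le \frac12 e^{-z^2/2}$ for $z \ge 0$ and $c_0 < 4$, we have
\begin{equation} \label{eq:far}
  2c_0 \, Q(\sqrt{K-5}\,) \le \frac{1}{2n+9} \, .
\end{equation}
Write $Y = H + R$ as in Section~\ref{sec:sharp}.
Suppose first that $m = 0$.
We have $B^2/V = K - (2B+1)/V \ge K-5$.
So Theorem~\ref{thm:BD}, \eqref{eq:far}, and Lemma~\ref{lemma:small} give
\[
  \Pr[\abs{Y} > B] \le \frac{1}{2n+9} \le \frac{1}{\sqrt{8n+19}} \le \Pr[\abs{Y} \le 1],
\]
and $D \le 0$.

Now suppose that $m \ge 1$, and apply Lemma~\ref{lemma:stop} with $h = v_1$.
Lemma~\ref{lemma:largest} and~\eqref{eq:far} show that $\theta \le \gamma$.
Writing $H' = H - a_1 v_1$, we get
\[
  D \le \Pr[H + v_1 > B+1] \le \Pr[H' + 2v_1 > B+1].
\]
Form a signed sum $Z$ from $H$ by replacing the weight $v_1$ with four weights equal to~$v_1/2$.
This keeps the variance the same, and $Z$ has $m+3 \le n+4$ terms.
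With probability~$\frac{1}{16}$, independently of~$H'$, the four new signs are all positive and $Z = H' + 2v_1$.
By Theorem~\ref{thm:Bentkus},
\[
  D \le 16 \Pr[Z > B+1] \le 72 \Pr[W_{n+4} \ge B-1] \le 72 \Pr[W_n \ge B-5].
\]

\emph{Case 2: $K < 5 + 2\ln(8n+36)$.}
Let $z = B/\sqrt{V}$.
Theorem~\ref{thm:BD} gives $D \le c_0 \, Q(z)$.
Also
\[
  B - z\sqrt{n} = B \bigl( 1 - \sqrt{n/V} \, \bigr) \le \frac{B(V-n)}{V} \le 2,
\]
so $\Pr[W_n \ge B-5] \ge \Pr[W_n \ge z\sqrt{n}\,]$.
By the normal approximation to binomial tails~\cite[Sections VII.3 and~VII.6]{Feller},
the ratio $\Pr[W_n \ge y\sqrt{n}\,]/Q(y)$ tends to~$1$ as $n \to \infty$, uniformly for $0 \le y \le n^{1/7}$.
Since $z^2 \le K < 5 + 2\ln(8n+36)$,
there is an absolute constant $n_0$ such that $D \le 4\Pr[W_n \ge B-5]$ whenever $n \ge n_0$.
If $n < n_0$, then $B - 5 < n$ gives $\Pr[W_n \ge B-5] \ge 2^{-n} \ge 2^{-n_0} D$.

In both cases the upper bound holds with $C = \max\{72, 2^{n_0}\}$.
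\end{proof}

\end{document}
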